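# On the Limits of Energy Optimization in Load-Coupled Cellular Networks with Non-Linear Power Amplifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Yuan, Lei and Sun proved that full load minimizes the energy of a load-coupled cellular network with ideal power amplifiers, and left non-linear amplifiers open. We consider amplifiers whose consumption is a nondecreasing function of the output power and whose efficiency varies by a factor of at most Γ. Full load then loses a factor Γ in the worst case. We show that the best factor attainable in polynomial time is $\Theta(\sqrt{\Gamma\log\Gamma})$ as Γ grows. Our algorithm applies to arbitrary channel gains and any number of users, and meets the demands up to a tolerance ε in time polynomial in the input size and $\log(1/\varepsilon)$. The matching lower bound assumes P ≠ NP and the Unique Games Conjecture, a proof of which was announced in 2026. It holds when all base stations switch between the same two amplifiers and serve at most two users each, with non-geometric channel gains.

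## I. Introduction

A base station can deliver its traffic at low power on many resource units, or at high power on a few. In the load-coupling model [2], Ho, Yuan, Lei and Sun [1] proved that the first choice is always right. Full load minimizes the sum transmission energy, and the corresponding powers are the fixed point of a standard interference function [3]. This conclusion has been extended to peak power limits [4] and to non-orthogonal multiple access [6]. Per-user powers are studied in [5], and the fixed-point computation in [7], [8]. The optimality of full load concerns radiated energy, and [1] names the non-linear amplifier as a subject for future work.

A real amplifier is inefficient far below its rated output. Two known remedies are to transmit in short bursts [9] and to switch among amplifiers of different sizes [10]. In a network, both interact with interference. A burst saves energy locally but radiates more. This may push a neighbor beyond the range of its small amplifier, and that neighbor then wants to burst as well.

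Three questions follow. How much does full load lose? Can an efficient algorithm lose substantially less? Where does such improvement end?

Let Γ bound the ratio of the best to the worst amplifier efficiency. Our answers are as follows.

- Full load loses a factor of at most Γ, and this is tight (Section III, Lemma 1).
- For every nondecreasing consumption curve, a polynomial-time algorithm loses only $O(\sqrt{\Gamma\log\Gamma})$, up to an arbitrarily small tolerance in the demands (Section IV, Theorem 1).
- For large Γ, a factor $c\sqrt{\Gamma\log\Gamma}$ is Unique-Games-hard to achieve, where $c>0$ is an absolute constant (Section V, Theorem 2).

To our knowledge, the only earlier guarantee for general curves is the factor Γ implied by [1], and no inapproximability result was known. The NP-hardness in [4] comes from choosing the user association, which is fixed here.

We use several known ideas. Convexity in logarithmic variables is standard in power control [11]. Our relaxation is in the spirit of lift-and-project [12], and uses the variational formula for tail averages from [13]. The lower bound follows the long-code method of [17] with the invariance principle of [18]. Layered reductions from unique games were used for other problems in [21]. The telescoping argument in Lemma 7 adapts the Lyapunov function of threshold dynamics [19], [20].

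Sections II and III give the model and the problem. Section IV presents the algorithm, Section V proves the lower bound, and Section VI concludes.

*Notations:* Logarithms are natural unless a base is shown. Inequalities, minima and square roots of vectors are componentwise, and $a^+=\max\{a,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. System Model

### A. Preliminaries

There are $n$ cells. Cell $i$ serves a nonempty user set $\mathcal J_i$ and transmits with power $p_i\le P$ on a fraction $x_i\in(0,1]$ of the resource units. User $j$ has demand $d_j>0$. The gain from station $k$ to user $j$ is $g_{kj}\ge0$, and is positive for the serving station. The noise power is $\sigma^2>0$.

Radiating power $p$ consumes $\varphi(p)$ per resource unit. We assume that $\varphi$ is nondecreasing and left-continuous, and that after normalization
$$p\le\varphi(p)\le\Gamma p,\qquad 0<p\le P,\tag{1}$$
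where $\Gamma\ge2$. As an input, $\varphi$ is piecewise linear with rational data and may have jumps. Our main example, with $P=\Gamma=K$, is
$$\varphi_K(p)=\begin{cases}p,&0<p\le1,\\ K,&1<p\le K.\end{cases}\tag{2}$$
It describes a small ideal amplifier together with a large amplifier of constant consumption.

### B. Load Coupling

Let $y_i=x_ip_i$ be the radiated energy of cell $i$, and call $b_i=1/x_i$ its *burst factor*. For $j\in\mathcal J_i$, put
$$I_j(\mathbf y)=\frac{\sum_{k\ne i}g_{kj}y_k+\sigma^2}{g_{ij}},\qquad s_j(\mathbf y)=\frac{y_i}{I_j(\mathbf y)}.$$
The SINR of user $j$ is $b_is_j(\mathbf y)$. The load coupling equation of [1] holds with rates at least the demands exactly when
$$f_i(\mathbf y,b_i)\triangleq\sum_{j\in\mathcal J_i}\frac{d_jb_i}{\log(1+b_is_j(\mathbf y))}\le1\quad\text{for all }i.\tag{3}$$
We abbreviate $f_i(\mathbf y)=f_i(\mathbf y,1)$.

Two functions will recur:
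$$\omega(s)=\frac{s}{\log(1+s)},\qquad \Delta(b,s)=\int_1^b\omega'(as)\,da.$$
They satisfy
$$f_i(\mathbf y,b)=f_i(\mathbf y)+\sum_{j\in\mathcal J_i}d_j\Delta(b,s_j(\mathbf y)).\tag{4}$$
By Lemma 8 in the Appendix, $\Delta$ is nonnegative for $b\ge1$, increasing in $b$, and nonincreasing in $s$.

## III. Energy Minimization Problem

The consumed energy is $\sum_i x_i\varphi(p_i)$, so the problem is
$$P1:\quad\min\ \sum_i\frac{\varphi(b_iy_i)}{b_i}\quad\text{s.t. (3)},\quad y_i>0,\quad b_i\ge1,\quad b_iy_i\le P.$$
We assume that $P1$ is feasible and denote its optimal value by OPT. Since (3) is transcendental, algorithms need a tolerance. A solution is *ε-feasible* if it is feasible for the demands $(1-\varepsilon)d_j$. Its cost is always compared with OPT for the original demands.

The first part of the next lemma restates the full-load result of [1].

**Lemma 1.** *The set $\{\mathbf y>0:f_i(\mathbf y)\le1\ \forall i\}$ has a least element $\mathbf y^\star$, and $f_i(\mathbf y^\star)=1$ for all $i$. Every feasible solution has $\mathbf y\ge\mathbf y^\star$. Each $f_i$ is convex in $\log\mathbf y$. The full-load solution $(\mathbf y^\star,\mathbf b=\mathbf 1)$ costs at most $\Gamma\cdot\mathrm{OPT}$, and this factor is tight.*

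*Proof:* The function $f_i$ decreases in $y_i$ and is nondecreasing in the other coordinates, so the set is closed under minima. It is also closed, and on it $y_i\ge\sigma^2\sum_{j\in\mathcal J_i}d_j/g_{ij}$. It therefore has a least element, at which no constraint can be slack. By (4), the set contains $\mathbf y$ for every feasible solution.

The function $\log s_j$ is concave in $\log\mathbf y$. The function $w\mapsto\log\log(1+e^w)$ is increasing and concave, because its derivative is $\int_0^1(1+e^w)^{a-1}da$. Hence every summand of $f_i$ is log-convex.

By (1), full load costs at most $\Gamma\sum_iy_i^\star$, while $\mathrm{OPT}\ge\sum_iy_i^\star$. For tightness, take the amplifier (2) and one cell with one user, where $I=(1+\xi)/d$ and $\xi>0$ is small. Full load needs $p>1$ and costs $K$. Transmitting at $p=K$ costs $(1+\xi)\omega(K/I)$, which tends to $1+\xi$ as $d\to0$. ∎

**Remark 1.** If $\log\varphi(e^u)$ is convex in $u$, the same calculation shows that $P1$ is a convex program in $(\log\mathbf y,\log\mathbf p)$. The difficulty comes from curves such as (2).

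## IV. Improving on Full Load

### A. Spare Load

Call $1-f_i(\mathbf y)$ the *spare load* of cell $i$. By (4), a burst is paid for with spare load. With $s_j^\star=s_j(\mathbf y^\star)$, define
$$D_i(b)=\sum_{j\in\mathcal J_i}d_j\Delta(b,s_j^\star),\qquad \zeta_i(b)=\sum_{j\in\mathcal J_i}d_j\Delta(b,\Gamma^2s_j^\star).$$
We use $D_i$ to certify that a burst is affordable, and $\zeta_i$ as a lower bound on the spare load that it needs.

**Lemma 2.** *Let $\mathbf y'>0$ satisfy $f_i(\mathbf y')\le1-z$ with $z\ge0$, and let $\hat{\mathbf y}=\sqrt{\mathbf y^\star\mathbf y'}$. Then $f_i(\hat{\mathbf y},b)\le1$ for $b=1$, and for every $b\ge1$ with $D_i(8b)\le z$.*

*Proof:* The case $b=1$ follows from convexity. In general, the Cauchy–Schwarz inequality gives $s_j(\hat{\mathbf y})\ge\sqrt{s_j^\star s_j(\mathbf y')}$. Lemma 8(c) and (4) then yield
$$2f_i(\hat{\mathbf y},b)\le f_i(\mathbf y^\star,8b)+f_i(\mathbf y')\le1+D_i(8b)+1-z\le2.\qquad∎$$

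### B. A Convex Relaxation

The *levels* of cell $i$ are those points of $[y_i^\star,P]$ that have the form $\min\{2^ky_i^\star,P\}$ or $\max\{p\le P:\varphi(p)\le2^k\}$ for an integer $k$. There are polynomially many. For $y\in[y_i^\star,P]$, the least level $Y\ge y$ satisfies
$$Y\le2y,\qquad\varphi(Y)\le2\varphi(y).\tag{5}$$

A level is *low* if $Y\le\Gamma^2y_i^\star$, and *high* otherwise. An *option* of cell $i$ is a pair $(Y,\beta)$ with a cost $c$, as follows.

- For a low level $Y$, we allow $\beta\in\{1,2,4,\dots\}$ with $\beta Y\le P$, and $c=\varphi(\beta Y)/\beta$.
- For a high level $Y$, we allow only $\beta=1$, and $c=Y$.

In both cases $c\ge Y$.

The relaxation chooses a probability distribution $\mu_i$ on the options of each cell. Let $\tau_{iY}$ be the $\mu_i$-probability of a level at most $Y$. Let $Q_i$ be the quantile function of $\zeta_i(\beta)$ under $\mu_i$, and put
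$$A_i(\tau)=\int_0^\tau Q_i(t)\,dt=\max_a\big\{\tau a-\mathbb E_{\mu_i}(a-\zeta_i(\beta))^+\big\}.$$
It suffices to let $a$ range over the finitely many values of $\zeta_i(\beta)$. Thus $A_i$ is jointly convex in $(\tau,\mu_i)$. It is also nonnegative and nondecreasing in $\tau$.

For every cell $i$ and level $Y$ we introduce a vector $\mathbf y^{iY}$ with $\mathbf y^\star\le\mathbf y^{iY}\le P\mathbf 1$. The relaxation is
$$P2:\quad\min\ \sum_i\mathbb E_{\mu_i}c\quad\text{s.t.}\quad y_i^{iY}\le Y,\quad f_k(\mathbf y^{iY})+A_k(\tau_{iY})\le1\quad\forall i,Y,k.$$
This is a convex program of polynomial size in the variables $\mu_i$ and $\log\mathbf y^{iY}$.

**Lemma 3.** *The value of $P2$ is at most $4\,\mathrm{OPT}$.*

*Proof:* Take a feasible $(\mathbf y,\mathbf b)$, and let $Y_i$ be the least level that is at least $y_i$. If $Y_i$ is high or $b_i<2$, put $\beta_i=1$. Otherwise let $\beta_i$ be the power of two in $(b_i/4,b_i/2]$, so that $\beta_iY_i\le b_iy_i$. By (1) and (5), the option $(Y_i,\beta_i)$ costs at most $4\varphi(b_iy_i)/b_i$ in each case. Let $\mu_i$ be concentrated on this option.

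If $\beta_i>1$, then $y_i\le\Gamma^2y_i^\star$. Together with $\mathbf y\ge\mathbf y^\star$, this gives $s_j(\mathbf y)\le\Gamma^2s_j^\star$ for $j\in\mathcal J_i$. Hence (3) and (4) imply $f_i(\mathbf y)+\zeta_i(\beta_i)\le1$. This also holds when $\beta_i=1$, since $\zeta_i(1)=0$.

Each $\tau_{iY}$ is now 0 or 1. Take $\mathbf y^{iY}=\mathbf y^\star$ in the first case and $\mathbf y^{iY}=\mathbf y$ in the second. ∎

### C. Main Result: Rounding the Relaxation

We round with a threshold $t\in(0,1/2]$ that is common to all cells.

> **Algorithm 1** (rounding a solution of $P2$ at threshold $t$)
> 1. Let $Y_i(t)$ be the least level $Y$ with $\tau_{iY}\ge t$.
> 2. Set $\mathbf y'=\min_i\mathbf y^{i,Y_i(t)}$ and $\hat{\mathbf y}=\sqrt{\mathbf y^\star\mathbf y'}$.
> 3. Call $b\in\{1,2,4,\dots\}$ *permitted* for cell $i$ if $b\hat y_i\le P$, and either $b=1$ or $D_i(8b)\le A_i(t)$.
> 4. Each cell takes the permitted $b$ that minimizes $\varphi(b\hat y_i)/b$. Denote this minimum by $C_i(t)$.

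The output is feasible. To see this, fix $k$ and consider the vector that attains the minimum of Step 2 in coordinate $k$. Lowering its other coordinates cannot increase $f_k$, so $f_k(\mathbf y')\le1-A_k(t)$, and Lemma 2 applies. Moreover,
$$\hat y_i\le\sqrt{y_i^\star Y_i(t)}\le Y_i(t),\tag{6}$$
so $b=1$ is always permitted.

**Lemma 4.** *For $t$ uniform on $(0,1/2]$, the mean of $C_i(t)$ is $O(\sqrt{\Gamma\log\Gamma})\,\mathbb E_{\mu_i}c$.*

*Proof:* Drop the index $i$. Put $E=\mathbb E_\mu c$ and $H=6(1+\log\Gamma)$. Since $c\ge Y$, Markov's inequality gives $Y(t)\le2E$. Using $b=1$ together with (1) and (6), we obtain
$$C(t)\le\Gamma Y(t)\le2\Gamma E,\qquad C(t)\le\Gamma\sqrt{y^\star Y(t)}\le\max\{2E,\Gamma^2y^\star\}.\tag{7}$$

Fix $\lambda\in(0,2\Gamma]$ and let $\delta=4\sqrt{H/\lambda}$, so that $\delta\ge1/\Gamma$. We claim that
$$\big|\{t\in(0,1/2]:C(t)>\lambda E\}\big|\le3\delta\big(3+\log_2(2\Gamma/\lambda)\big).\tag{8}$$
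This is trivial for $\delta>1/6$, so assume $\delta\le1/6$. We discard three sets of thresholds.

1. Those with $t\le3\delta$. They have measure $3\delta$.
2. Those with $\varphi(Y(t-3\delta))\le E/\delta<\varphi(Y(t))$. By monotonicity they have measure at most $3\delta$.
3. Those with $Y(t)>2Y(t-3\delta)$ and $Y(t)>\lambda E/\Gamma$. Along a progression with step $3\delta$, the level more than doubles from one such threshold to the next, while staying in $(\lambda E/\Gamma,2E]$. They therefore have measure at most $3\delta(1+\log_2(2\Gamma/\lambda))$.

Take any remaining $t$. Under $\mu$, the three events
$$\zeta(\beta)\le Q(t-\delta),\qquad Y\ge Y(t-3\delta),\qquad c\le E/\delta$$
fail with probabilities at most $1-t+\delta$, $t-3\delta$ and $\delta$, respectively. So some option $(Y,\beta)$ satisfies all three. For this option, $A(t)\ge\delta\zeta(\beta)$. There are three cases.

*The level $Y$ is high.* Then $\Gamma^2y^\star<c\le E/\delta$, and (7) gives $C(t)\le E/\delta$.

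*The level is low and $\beta=1$.* Then $\varphi(Y(t-3\delta))\le c\le E/\delta$. Since $t$ is outside the second set, $C(t)\le\varphi(Y(t))\le E/\delta$.

*The level is low and $\beta\ge2$.* If $Y(t)\le\lambda E/\Gamma$, then (7) gives $C(t)\le\lambda E$. Otherwise $\hat y\le Y(t)\le2Y$, since $t$ is outside the third set. Let $b$ be the largest power of two not exceeding $\max\{1,\delta\beta/(8H)\}$. Then $b\le\beta/2$, so $b\hat y\le\beta Y\le P$. If $b>1$, Lemma 8(b) gives $D(8b)\le\delta\zeta(\beta)\le A(t)$. Hence $b$ is permitted, and
$$C(t)\le\frac{\varphi(\beta Y)}{b}=\frac{c\beta}{b}\le\frac{16HE}{\delta^2}=\lambda E.$$

As $1/\delta\le\lambda$, this proves (8). Integrating over $\lambda$ bounds the mean of $C(t)$ by
$$24E\sqrt H\int_0^{2\Gamma}\frac{3+\log_2(2\Gamma/\lambda)}{\sqrt\lambda}\,d\lambda=O(E\sqrt{\Gamma H}).\qquad∎$$

**Theorem 1.** *Given a feasible instance of $P1$ with rational data and a nondecreasing curve satisfying (1), one can compute an ε-feasible solution of cost $O(\sqrt{\Gamma\log\Gamma})\,\mathrm{OPT}$. The algorithm is deterministic and runs in time polynomial in the input size and $\log(1/\varepsilon)$.*

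*Proof:* By Lemmas 3 and 4, some threshold achieves this cost. Between consecutive values of the $\tau_{iY}$, the vector $\hat{\mathbf y}$ is constant and the sets of permitted bursts grow with $t$. It therefore suffices to try $t=1/2$ and the values $\tau_{iY}\in(0,1/2]$.

It remains to account for finite precision. The analysis uses only two properties of $\mathbf y^\star$: it lies below every feasible $\mathbf y$, and $f_i(\mathbf y^\star)\le1$. Minimize $\sum_i\log y_i$ subject to $f_i(\mathbf y)\le1+\varepsilon$ and $\mathbf y\le2P\mathbf 1$. In logarithmic coordinates this set is convex, has a least element, and contains a ball of radius $\Omega(\varepsilon)$ around $\log\mathbf y^\star$. The ellipsoid method [14] thus approximates its least element in every coordinate. Scaling the result down by $1-O(\varepsilon)$ gives a rational vector below $\mathbf y^\star$ with $f_i\le1+O(\varepsilon)$. We use it in place of $\mathbf y^\star$, and relax the load constraints of $P2$ accordingly.

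The variables of $P2$ lie in a box of polynomial size, on which its functions have Lipschitz constants of polynomial bit length. The ellipsoid method therefore solves $P2$ to any exponentially small error in polynomial time. We restore the probability and level constraints exactly, allow an additive error $O(\varepsilon)$ in the test of Step 3, and round $\hat{\mathbf y}$ down. These operations raise the right side of (3) to at most $1+O(\varepsilon)$, and affect the cost bound by at most a constant factor. Rescaling ε completes the proof. ∎

**Remark 2.** Lemmas 3 and 4 hold cell by cell. Theorem 1 therefore extends to weighted sums and to cell-dependent curves. Condition (1) is needed only for powers of at least the reference value $y_i^\star$.

## V. A Matching Lower Bound

Throughout this section the amplifier is (2), with an integer $K\ge16$.

### A. Networks from Layered Graphs

Consider a directed multigraph with a source, node layers $0,\dots,T$, and a sink. Arcs join consecutive layers, and every node $z$ other than the source has in-degree $\deg(z)>0$.

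A node set $B$ is *admissible* if it contains the sink but not the source. Let $q_B(z)$ be the fraction of arcs into $z$ whose tails lie outside $B$. Put
$$\psi(q)=\frac{q^2}{2+\log(1/q)},\qquad\psi(0)=0.$$
This function is increasing and 2-Lipschitz on $[0,1]$.

In the network below, each arc is a cell. Arcs leaving $B$'s nodes can use the small amplifier. All other arcs need the large one, and those that enter $B$ must limit their bursts.

**Lemma 5.** *From a layered graph with $M$ arcs, one can construct in polynomial time a network with at most two users per cell such that the following hold.*

*(a) For every admissible $B$, there is a feasible solution of cost at most*
$$K+2M+2K\sum_{z\in B}\deg(z)\,\psi(q_B(z)).$$

*(b) For every $K^{-4}$-feasible solution, there is an admissible $B$ such that its cost is at least*
$$\frac K{800}\sum_{z\in B}\deg(z)\,q_B(z)^3.$$

*Proof:* Create one cell per arc and one *guard* cell. Write the radiated energy of an arc cell as $y=1+e/K$. Let $\bar e(z)$ be the average of $e$ over the arcs into $z$, and set $\bar e(\text{source})=6$. Fix a rational $\omega_0\in[\omega(1),\omega(1)+1/K]$.

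An arc cell with tail $z$ has two users. The first has demand $K^{-3}$ and $I=K^3J$, where
$$J=1-\frac{\omega_0}K+\frac{\bar e(z)-3}{K^2}.$$
The second has demand $1/K$ and $I=1$. The guard has one user, with demand $K^{-3}$ and $I=K^3\big(K+(\bar e(\text{sink})-3)/K\big)$. Each $I$ is an affine function of $\mathbf y$ with nonnegative coefficients and a positive constant term. It is therefore realized by suitable gains with $\sigma^2=1$.

Multiplied by $y$, constraint (3) reads $\sum_jd_jI_j\,\omega(p/I_j)\le y$. Recall that $y\le p\le K$ and $1\le\omega(s)\le1+s/2$. For an arc cell with tail $z$, it follows that the constraint holds whenever
$$e\ge\omega(p)-\omega(1)+\frac{\bar e(z)-2}K.\tag{9}$$
Conversely, $K^{-4}$-feasibility allows the left side of the constraint to exceed $y$ by at most $2K^{-3}$. It thus implies
$$e\ge\omega(p)-\omega(1)+\frac{\bar e(z)-5}K.\tag{10}$$
Likewise, the guard is feasible with $p=y=K$ if $\bar e(\text{sink})\le2$, and its $K^{-4}$-feasibility implies $\bar e(\text{sink})\le5$.

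*(a)* Give each arc with tail in $B$ the values $p=1$ and $e=0$. Give every other arc $e=\omega(p)$, where $p=K$ if its head is outside $B$, and
$$p=\min\Big\{K,\ \frac{2+\log(1/q)}q\Big\},\qquad q=q_B(z),$$
if its head $z$ is in $B$. For these arcs, $p\ge2$ and $e\le K$. Hence $y\le2\le p$, and (9) holds.

For $u\ge1$ we have $(1+2u)^2\ge8u>\exp(2)\,u$, which gives $\omega(u(2+\log u))\le2u$. Taking $u=1/q$ shows that $\bar e(z)\le2$ for all $z\in B$. So (9) also holds for arcs with tail in $B$, and the guard is feasible.

The guard costs $K$. An arc with $p=1$ costs 1, and any other arc costs $yK/p\le2K/p$. Summing gives (a).

*(b)* If $e\le0$, then $p\ge1+e/K$ and $\omega'\le1/2$ turn (10) into
$$\Big(1-\frac1{2K}\Big)e\ge\frac{\bar e(z)-5}K.\tag{11}$$
By induction over the layers, every arc has $e\ge-1$. Then (10) gives $e+2\ge\omega(p)$ for every arc.

Let $B=\{z:\bar e(z)\le5\}$, which is admissible. An arc with $p\le1$ has $e\le0$, so by (11) its tail is in $B$. Thus all arcs with tail outside $B$ use the large amplifier.

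Take $z\in B$ with $q=q_B(z)>0$. The average of $e+2$ over the arcs into $z$ is at most 7. By Markov's inequality, at least $q\deg(z)/2$ of these arcs have tail outside $B$ and $\omega(p)\le14/q$. Since $\omega(p)\ge\sqrt p$, each of them has $p\le196/q^2$ and costs $yK/p\ge Kq^2/392$. Summing gives (b). ∎

### B. Layered Graphs from Unique Games

A *unique game* is a multiset $\mathcal E$ of constraints $(u,v,\pi)$, where $u\ne v$ are vertices and $\pi$ is a permutation of $\{1,\dots,R\}$. A labeling $\ell$ satisfies the constraint if $\ell(u)=\pi(\ell(v))$. The *value* is the largest fraction of constraints satisfied by one labeling. We may assume that $\mathcal E$ is invariant under the reversal $(u,v,\pi)\mapsto(v,u,\pi^{-1})$.

The Unique Games Conjecture [15] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof is announced in [16].

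We also use the following form of the invariance principle.

**Fact 1** ([18, Theorem 2.1]). *Fix a degree $d$, a bound on third absolute moments, and $\delta>0$. There is a $\tau>0$ with the following property. Let $W$ be a multilinear polynomial of degree at most $d$ whose squared coefficients sum to at most 1. Suppose that, for each variable, the squared coefficients of the monomials containing it sum to at most $\tau$. Let $\Phi:\mathbb R\to[0,1]$ be nondecreasing and 1-Lipschitz. Then $\mathbb E\,\Phi(W)$ differs by at most $\delta$ between any two sequences of independent inputs with mean 0, variance 1 and the given moment bound.*

The cited theorem compares the distribution function of a polynomial of variance 1 with its Gaussian counterpart. Fact 1 follows by rescaling and integrating against $d\Phi$. It is immediate when the variance of $W$ is at most $\delta^2/4$.

*Parameters.* Let $m=\lceil\sqrt{K/\log K}\rceil$ and $L=\lceil\log_2K\rceil$. Divide the steps $l=1,\dots,T$ into consecutive *phases* $k=-L,\dots,L$, where phase $k$ has $m_k$ steps and
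$$m_k=\lceil m2^{-|k|/4}\rceil,\qquad w_k=(1+|k|)^6,\qquad\gamma_k=\frac1{40(1+|k|)^2}.$$
For large $K$ we have $m2^{-L/4}\ge K^{1/5}$.

Define rational biases $a_0<\dots<a_T$ through their odds $a_l/(1-a_l)$. The odds equal 1 at the start of phase 0, and each step of phase $k$ multiplies them by $1+1/m_k$. Every phase at least doubles the odds. Hence $a_0\le1/K$ and $1-a_T\le1/K$. Let $G$ be a common denominator of the biases.

*The graph.* Node layer $l$ consists of the pairs $(v,X)$, where $v$ is a vertex of the game and $X\in\{0,1\}^R$.

For step $l$ in phase $k$, take each constraint $(u,v,\pi)$ and each $\xi\in\{1/G,2/G,\dots,1\}^R$. Add $K^3w_k$ parallel arcs from $(u,X')$ in layer $l-1$ to $(v,X)$ in layer $l$, where
$$X'_{\pi(r)}=\mathbf 1\{\xi_r\le a_{l-1}\},\qquad X_r=\mathbf 1\{\xi_r\le a_l\}.$$
Add steps $0$ and $T+1$ in the same way with multiplicity $K^3$. In step $0$ the tail is the source, and in step $T+1$ the head is the sink.

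Put $N=K^3|\mathcal E|G^R$. A step of phase $k$ has $Nw_k$ arcs, and each end step has $N$ arcs. For fixed $K$ and $R$, the graph has polynomial size.

Expectations below refer to a uniformly random arc of the relevant step. By reversal invariance, heads of step $l$ and tails of step $l+1$ have the same distribution on layer $l$. Under it, the bits are independent with mean $a_l$.

**Lemma 6.** *If the game has value at least $1-\eta$, and $\eta$ is small enough in terms of $K$, then $\mathrm{OPT}=O(N\sqrt{K/\log K})$.*

*Proof:* Take a labeling $\ell$ of value at least $1-\eta$. Let $B$ consist of the sink and the nodes $(v,X)$ with $X_{\ell(v)}=1$. Consider step $l$ in phase $k$. For a satisfied constraint, an arc with head in $B$ has its tail outside $B$ with conditional probability
$$q_l=1-\frac{a_{l-1}}{a_l}=\frac{1-a_{l-1}}{m_k+1}.$$
So at a node $(v,X)\in B$, the value $q_B$ is at most $q_l$ plus the fraction of violated constraints at $v$.

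The growth of the odds gives $a_l(1-a_{l-1})^2\le2^{1-|k|}$. Therefore
$$\mathbb E\big[\mathbf 1_B\,\psi(q_B)\big]\le a_l\psi(q_l)+2\eta\le\frac{2^{1-|k|}}{m_k^2\log m_k}+2\eta.$$
For each end step, the corresponding expectation is at most $1/K$.

Choose $\eta$ so that $\eta K\sum_kw_km_k\le1$. By Lemma 5(a),
$$\frac{\mathrm{OPT}}N=O\Big(1+\sum_kw_km_k+K\sum_k\frac{w_k2^{-|k|}}{m_k\log m_k}\Big)=O\Big(m+\frac K{m\log K}\Big).\qquad∎$$

**Lemma 7.** *If the game has value at most $\eta$, and $\eta$ is small enough in terms of $K$, then every $K^{-4}$-feasible solution costs $\Omega(NK)$.*

*Proof:* Take $B$ from Lemma 5(b). We enlarge it layer by layer. Let $F_0$ be the indicator of $B$ in layer 0. For step $l$ in phase $k$, define
$$U_l(z)=\mathbb E[F_{l-1}(\text{tail})\mid\text{head}=z].$$
Set $F_l(z)=1$ if $z\in B$ or $U_l(z)\ge1-\gamma_k$, and $F_l(z)=0$ otherwise. Also define
$$V_l(z)=\mathbb E[F_l(\text{head})\mid\text{tail}=z],\qquad\nu_l=\mathbb EF_l,\qquad\kappa_l=\Pr[z\in B,\ U_l(z)<1-\gamma_k].$$

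A node counted by $\kappa_l$ has $q_B>\gamma_k$, and $w_k\gamma_k^3=40^{-3}$. Nodes of $B$ in layer 0 have $q_B=1$, and the sink has $q_B\ge1-\nu_T$. By Lemma 5(b), the cost is therefore
$$\Omega(NK)\Big(\nu_0+\sum_l\kappa_l+(1-\nu_T)^3\Big).$$
It suffices to prove that
$$\nu_T\le\nu_0+\sum_l\kappa_l+\tfrac14.\tag{12}$$

Fix a phase $k$, write $\gamma=\gamma_k$, and let $\Phi(s)=\min\{\gamma,(s-1+\gamma)^+\}$. Put $\delta=1/(32T)$.

*Step 1: a one-step inequality.* Let $S=\mathbb E[F_{l-1}(\text{tail})F_l(\text{head})]$. Conditioning on the head and using the definition of $F_l$ gives
$$S\ge(1-\gamma)\nu_l+\mathbb E\Phi(U_l)-\kappa_l.$$
Conditioning on the tail gives $S\le(1-\gamma)\nu_{l-1}+\mathbb E\Phi(V_l)$. Hence
$$(1-\gamma)(\nu_l-\nu_{l-1})\le\kappa_l+\mathbb E\Phi(V_l)-\mathbb E\Phi(U_l).\tag{13}$$

*Step 2: forward and backward averages nearly agree.* We show that, if steps $l$ and $l+1$ both lie in phase $k$, then
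$$\mathbb E\Phi(V_l)\le\mathbb E\Phi(U_{l+1})+4\delta.\tag{14}$$

For a vertex $v$, let $h_v(Z)$ be the average of $F_l(u,Z\circ\pi^{-1})$ over the constraints $(u,v,\pi)$. Expand $h_v$ in the orthonormal product basis for bias $a_l$, with coefficients $\hat h_v(A)$ for $A\subseteq\{1,\dots,R\}$.

The correlation of the nested bits $\mathbf 1\{\xi\le a\}$ and $\mathbf 1\{\xi\le a'\}$, for $a<a'$, is the square root of the ratio of their odds. For both steps it equals $\rho=(1+1/m_k)^{-1/2}$. By reversal invariance, $U_{l+1}(v,\cdot)$ and $V_l(v,\cdot)$ are thus *the same polynomial*
$$\sum_A\rho^{|A|}\,\hat h_v(A)\prod_{r\in A}\chi_r,$$
evaluated at standardized bits $\chi_r$ of bias $a_{l+1}$ and $a_{l-1}$, respectively.

Choose $d$ with $\rho^d\le\delta$ in all phases. Dropping the terms of degree above $d$ changes each evaluation by at most $\delta$ in $L^2$. Take $\tau$ from Fact 1. Both $d$ and $\tau$ depend only on $K$.

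Write $\mathrm{Inf}_r(h)=\sum_{A\ni r,\,|A|\le d}\hat h(A)^2$. Call $v$ *bad* if $\mathrm{Inf}_{r(v)}(h_v)>\tau$ for some coordinate $r(v)$. If $v$ is not bad, the two conditional expectations of $\Phi$ differ by at most $3\delta$. So (14) follows if bad vertices have probability at most $\delta$.

Suppose that they have larger probability. Influence is convex and at most 1. So for a bad $v$, at least a fraction $\tau/2$ of its constraints $(u,v,\pi)$ satisfy $\mathrm{Inf}_{\pi(r(v))}(F_l(u,\cdot))\ge\tau/2$. Each $u$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Let every vertex toss a fair coin and accordingly take as its label either $r(\cdot)$ or a uniform member of this list, with an arbitrary label when the choice is undefined. The expected fraction of satisfied constraints is at least $\delta\tau^2/(16d)$. This is a contradiction when $\eta$ is smaller than that number.

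*Step 3: telescoping.* Sum (13) over the steps of phase $k$ and apply (14). Since $0\le\Phi\le\gamma$, the increase of $\nu_l$ over the phase is at most
$$\sum_{l\text{ in phase }k}\kappa_l+2\gamma_k+4\delta m_k.$$
Finally, $\sum_k2\gamma_k<1/8$ and $4\delta T=1/8$, which proves (12). ∎

### C. Main Result: The Factor Is Optimal

**Theorem 2.** *Assume the Unique Games Conjecture. There are absolute constants $c>0$ and $K_0$ such that, for every integer $K\ge K_0$, it is NP-hard to find a $K^{-4}$-feasible solution of $P1$ with cost at most*
$$c\sqrt{K\log K}\cdot\mathrm{OPT}.$$
*This holds for feasible networks in which all cells use the curve $\varphi_K$, each cell has at most two users, and each user is served by a station of largest gain.*

*Proof:* Choose $\eta$ small enough for Lemmas 6 and 7, and apply Lemma 5 to the graph above. The network is feasible by Lemma 5(a). The ratio of a cross gain to the serving gain is at most $K^3/\deg(z)$ for some node $z$, and all in-degrees are at least $K^3$.

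The bounds of Lemmas 6 and 7 differ by a factor $\Omega(\sqrt{K\log K})$. For small enough $c$, the cost of a solution as in the statement therefore distinguishes the two cases of the unique game. ∎

**Corollary 1.** *Assume P ≠ NP and the Unique Games Conjecture. For nondecreasing curves satisfying (1), the best factor with which a polynomial-time algorithm can find $\Gamma^{-4}$-feasible solutions is $\Theta(\sqrt{\Gamma\log\Gamma})$ as $\Gamma\to\infty$.*

*Proof:* Combine Theorem 1 with Theorem 2 for $K=\lfloor\Gamma\rfloor$. ∎

**Remark 3.** The logarithm has the same source in both theorems. For a user of moderate SINR, the extra radiation caused by a burst $b$ grows like $b/\log b$. This is the loss in Lemma 8(b) and the gain in Lemma 5(a).

## VI. Conclusion

With non-linear amplifiers, full load can lose the entire efficiency ratio Γ. A convex relaxation built around the full-load solution reduces the loss to $O(\sqrt{\Gamma\log\Gamma})$. Under the stated complexity assumptions this order is optimal, even with two amplifiers per station.

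The results are asymptotic. The constants in our proofs are large, and we make no claim of a numerical advantage at the efficiency ratios of current hardware. The hard networks use freely chosen gains, and the best factor under geometric path loss remains open.

## Appendix

**Lemma 8.** *Let $s,s'>0$ and $H=6(1+\log\Gamma)$.*

*(a) The derivative $\omega'$ is positive, decreasing and at most $1/2$. Moreover, $\sqrt{1+s}\le\omega(s)\le1+s/2$ and*
$$\frac1{2+\log(1+s)}\le\omega'(s)\le\frac2{2+\log(1+s)}.$$

*(b) If $1/\Gamma\le\delta\le1$ and $1\le b\le\delta\beta/H$, then $\Delta(b,s)\le\delta\,\Delta(\beta,\Gamma^2s)$.*

*(c) For $b\ge1$,*
$$\frac{2b}{\log(1+b\sqrt{ss'})}\le\frac{8b}{\log(1+8bs)}+\frac1{\log(1+s')}.$$

*Proof:* (a) We have $\omega(s)=\int_0^1(1+s)^a\,da$, so Jensen's inequality gives the lower bound on $\omega$. With $u=\log(1+s)$,
$$\omega'(s)=\int_0^1(1-a)e^{-au}\,da=\frac{u-1+e^{-u}}{u^2}.$$
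This is decreasing and at most $\min\{1/2,1/u\}\le2/(2+u)$. The lower bound on $\omega'$ is equivalent to $u-2+(2+u)e^{-u}\ge0$. The left side vanishes at 0 and has derivative $1-(1+u)e^{-u}\ge0$.

(b) Part (a) gives $\omega'(\alpha s)\ge\omega'(s)/(2+\log\alpha)$ for $\alpha\ge1$. We may assume $b>1$. Put $r=(\beta-1)/(b-1)$, so that $r\ge\beta/b\ge H/\delta$. Rescale both integrals to $\theta\in[0,1]$ and use $1+\theta(\beta-1)\le r(1+\theta(b-1))$. This yields
$$\Delta(\beta,\Gamma^2s)\ge\frac r{2+\log(\Gamma^2r)}\,\Delta(b,s).$$
The factor increases with $r$. At $r=H/\delta$, its denominator is at most $2+3\log\Gamma+\log H\le H$. So the factor is at least $1/\delta$.

(c) Put $S=b\sqrt{ss'}$ and $X=8bs$. Since $1/\log(1+s')\ge1/s'=bX/(8S^2)$, it suffices to show
$$\frac2{\log(1+S)}\le\frac8{\log(1+X)}+\frac X{8S^2}.\tag{15}$$
Integrating $\omega'$ from 0 and using (a) gives
$$\frac1x+\frac1{2+\log(1+x)}\le\frac1{\log(1+x)}\le\frac1x+\frac12.$$
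In particular, the left side of (15) is at most $2/S+1$.

If $\log(1+X)\le6$, the right side is at least $1+8/X+X/(8S^2)\ge1+2/S$. If $1+X\le(1+S)^4$, its first term alone proves (15). In the remaining case, $v=\sqrt{1+X}$ exceeds both $e^3$ and $(1+S)^2$. Then $X=(v+1)(v-1)\ge8(2S+S^2)$, so the second term is at least $2/S+1$. ∎

## References

[1] C. K. Ho, D. Yuan, L. Lei, and S. Sun, "On power and load coupling in cellular networks for energy optimization," arXiv:1402.5726.

[2] I. Siomina and D. Yuan, "Analysis of cell load coupling for LTE network planning and optimization," arXiv:1201.4116.

[3] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[4] L. You, L. Lei, and D. Yuan, "Range assignment for power optimization in load-coupled heterogeneous networks," arXiv:1602.08466.

[5] Z. Yang, C. Pan, W. Xu, H. Xu, and M. Chen, "Joint time allocation and power control in multi-cell networks with load coupling: Energy saving and rate improvement," arXiv:1707.00123.

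[6] L. Lei, L. You, Y. Yang, D. Yuan, S. Chatzinotas, and B. Ottersten, "Load coupling and energy optimization in multi-cell and multi-carrier NOMA networks," *IEEE Trans. Veh. Technol.*, vol. 68, 2019.

[7] R. L. G. Cavalcante, Y. Shen, and S. Stańczak, "Elementary properties of positive concave mappings with applications to network planning and optimization," arXiv:1505.03006.

[8] T. Piotrowski and R. L. G. Cavalcante, "The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists," arXiv:2110.11055.

[9] H. Holtkamp and G. Auer, "Fundamental limits of energy-efficient resource sharing, power control and discontinuous transmission," arXiv:1307.3095.

[10] J. Joung, C. K. Ho, and S. Sun, "Spectral efficiency and energy efficiency of OFDM systems: Impact of power amplifiers and countermeasures," arXiv:1305.3959.

[11] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

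[12] L. Lovász and A. Schrijver, "Cones of matrices and set-functions and 0–1 optimization," *SIAM J. Optim.*, vol. 1, 1991.

[13] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. ACM STOC*, 2002.

[16] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

[17] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, 2007.

[18] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[19] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, 1980.

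[20] S. Esedoḡlu and F. Otto, "Threshold dynamics for networks with arbitrary surface tensions," *Comm. Pure Appl. Math.*, vol. 68, 2015.

[21] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory of Computing*, vol. 9, 2013.
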